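\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\defeq}{\triangleq}
\newcommand{\norm}[1]{\Vert#1\Vert}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{tlemma}{Lemma}
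\renewcommand{\thetlemma}{T-\arabic{tlemma}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Global Optimality Guarantees for the Multiplicative Update Algorithm in Over-Parameterized, Tikhonov-Regularized Nonnegative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On general data, the known guarantees for the multiplicative update (MU) algorithm in nonnegative matrix factorization (NMF) stop at stationarity. We show that the algorithm reaches a global minimum when it is given enough suitably started components. We treat the squared-Frobenius loss and the $\alpha$-divergences with $\alpha\ge1$, which include the Kullback-Leibler (KL) divergence, with Tikhonov regularization on both factors. Our main result states that, for almost every $F\times N$ data matrix, the iterates converge to a global minimizer from \emph{every} start in which each of the $(2^F-1)(2^N-1)$ possible supports of a rank-one term occurs. The condition involves neither the data nor the sizes of the initial entries. For the KL divergence, only a vanishing fraction of the supports can be dropped from this list in general. If, however, the regularization is weak and each row and column has boundedly many nonzero entries, linearly many components suffice. We also prove that for every positive data matrix, a suitably scaled uniform random start leads to a global minimizer with probability tending to one as the inner dimension grows. The results do not cover small inner dimensions.
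\end{abstract}

\section{Introduction}
Nonnegative matrix factorization (NMF) approximates a data matrix $\bV\in\bbR_+^{F\times N}$ by a product of a basis matrix $\bW\in\bbR_+^{F\times K}$ and a coefficient matrix $\bH\in\bbR_+^{K\times N}$. A standard regularized formulation is
\begin{equation}
\min_{\bW\ge0,\,\bH\ge0}\; D(\bV\Vert\bW\bH)+\lambda_2\norm{\bW}_{\rm F}^2+\widetilde\lambda_2\norm{\bH}_{\rm F}^2,\label{eq:intro}
\end{equation}
where $D$ is a divergence and $\lambda_2,\widetilde\lambda_2>0$. The best-known method for such problems is the multiplicative update (MU) algorithm of Lee and Seung~\cite{LS}, which Yang and Oja~\cite{YO} extended to many divergences. Zhao and Tan~\cite{ZT} gave a unified form of it for Tikhonov and $\ell_{1,1}$ regularization and analyzed the stationarity of its limit points.

Stationarity says little about the quality of a factorization. For example, a stationary point remains stationary when zero components are appended to it, however much those components could lower the objective. Zhao and Tan emphasized the optimality of the limit points as the issue of real interest, and proposed second-order stationarity as a next step. In this work we ask when the same update rules produce a \emph{global} minimizer of~\eqref{eq:intro}.

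\subsection{Related Works}
Most analyses of the MU algorithm prove stationarity after modifying the updates or bounding the entries away from zero~\cite{Lin,Taka}. This includes recent work on tensor models~\cite{Leplat,Hood}. Panageas \emph{et al.}~\cite{Pan} obtained second-order stationarity for a different multiplicative method. NMF is NP-hard~\cite{Vavasis}, and the known guarantees of optimality or recovery use algebraic methods or separability~\cite{Arora}, or a generative model with a warm start~\cite{Li}. Spurious local minima occur even in nonnegative low-rank problems whose unconstrained versions are benign~\cite{Zhang}.

When $K$ is unrestricted, \eqref{eq:intro} is a convex problem in $\bW\bH$, penalized by the nonnegative nuclear norm~\cite{FP}. Its optimality certificate is well known~\cite{BMP,HV}. The certificate is a copositivity condition, and these works do not show that a local method attains it.

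The closest results concern over-parameterized gradient methods. Chizat and Bach~\cite{CB} proved that a gradient flow of infinitely many homogeneous particles is globally optimal provided that it converges; see~\cite{Woj,PPP} for refinements. Chizat~\cite{Chizat} obtained global convergence with finitely many particles under nondegeneracy assumptions, with step sizes and a particle count that depend on the instance. Pilanci and Ergen~\cite{PE} enumerated activation patterns to replace the training of a two-layer network by a convex program. None of these works covers the MU algorithm, which alternates between blocks, has no step size, and degenerates on the boundary of the orthant.

\subsection{Motivations and Main Contributions}
An entry that is zero stays zero under multiplicative updates. This is usually regarded as a defect. We use it to force global optimality. If a limit point is not optimal, there is a minimal support on which a new rank-one term would improve it. We show that a component confined to exactly that support can neither settle nor fade away.

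For the squared-Frobenius loss and the $\alpha$-divergences with $\alpha\ge1$, possibly weighted, we prove the following.
\begin{enumerate}[label=\arabic*)]
\item For almost every $\bV$, the MU algorithm converges to a global minimizer of~\eqref{eq:intro} from every start that contains all supports (Theorem~\ref{thm:main}). Thus fewer than $2^{F+N}$ components suffice, whatever the conditioning of the data and the regularization weights. The minimizer need not be unique or nondegenerate. For the KL divergence with $\lambda_2\widetilde\lambda_2<1/4$ and at most $d$ nonzero entries in each row and column, $4^{d-1}$ components per nonzero entry suffice.
\item The conclusion persists when the initial zeros are replaced by sufficiently small positive numbers. With sufficiently small $\ell_{1,1}$ penalties, it holds up to an error proportional to their weights (Theorem~\ref{thm:robust}).
\item For \emph{every} positive $\bV$ and positive weights, a uniform random start of scale $K^{-1/2}$ leads to a global minimizer with probability tending to one as $K\to\infty$ (Theorem~\ref{thm:dense}). Here we have no explicit bound on $K$.
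\item For the KL divergence, the list of supports is essentially the shortest that works for all zero patterns of the data and all regularization weights. Apart from single rows, single columns and $2\times2$ blocks, no support can be removed from it (Theorem~\ref{thm:sharp}).
\end{enumerate}
To our knowledge, these are the first global optimality guarantees for the MU algorithm that need no structure in the data and allow arbitrary Tikhonov weights. They require a large inner dimension and say nothing about global optimality for small~$K$.

The main theorem rests on two new tools, both valid for every $K$. One is an error bound for the product $\bW\bH$ that holds even at degenerate stationary points, for almost all data. The other is a family of rescalings that turns a vanishing component into a convergent MU sequence for another objective.

\subsection{Notations}
We write $[n]\defeq\{1,\ldots,n\}$, and $\norm{\cdot}$ for the Euclidean or Frobenius norm. The product $\odot$, quotients, powers and inequalities of arrays are entrywise. A factorization is written $\bZ=(\bW,\bH)$, and $\bX=\bW\bH$. Its $k$-th \emph{component} is $\bz_k=(\bw_k,\bh_k)\in\bbR_+^{F+N}$, formed by column $k$ of $\bW$ and row $k$ of $\bH$. The letters $c,C$ denote positive constants that do not depend on the iteration index and may change from line to line. Lemmas labeled `T' are collected in Appendix~\ref{app:tech}.

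\section{Problem Formulation}
\subsection{The Divergences}
Let $\varphi_\zeta(x)\defeq(x^\zeta-1)/\zeta$ for $\zeta\ne0$ and $\varphi_0(x)\defeq\log x$. For fixed $x$, this is nondecreasing in $\zeta$. Given weights $m_{ij}\ge0$, let $\Omega\defeq\{(i,j):m_{ij}v_{ij}>0\}$.

\begin{definition}[Models]\label{def:models}
Up to an additive constant, the divergence is
\begin{equation}
D(\bV\Vert\bX)=\sum_{i,j}p_{ij}\varphi_{\zeta_2}(x_{ij})-\sum_{(i,j)\in\Omega}\nu_{ij}\varphi_{\zeta_1}(x_{ij}),\label{eq:D}
\end{equation}
with one of the following choices.
\begin{itemize}[leftmargin=1cm]
\item[(F)] The weighted squared-Frobenius loss: $(\zeta_1,\zeta_2)=(1,2)$, $p_{ij}=m_{ij}$ and $\nu_{ij}=m_{ij}v_{ij}$. In this model we assume that $v_{ij}>0$ whenever $m_{ij}>0$.
\item[(A)] The weighted $\alpha$-divergence with $\alpha\ge1$: $(\zeta_1,\zeta_2)=(1-\alpha,1)$, $p_{ij}=m_{ij}/\alpha$ and $\nu_{ij}=m_{ij}v_{ij}^\alpha/\alpha$. The case $\alpha=1$ is the KL divergence. The data may have zeros.
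\end{itemize}
\end{definition}
These are separable $h$-divergences in the sense of~\cite{ZT}, and they are convex in $\bX$. The gradient of~\eqref{eq:D} is $\bA(\bX)-\bB(\bX)$, where
\[
a_{ij}(\bX)\defeq p_{ij}x_{ij}^{\zeta_2-1},\qquad b_{ij}(\bX)\defeq\nu_{ij}x_{ij}^{\zeta_1-1}\ \text{ on }\Omega,\qquad b_{ij}(\bX)\defeq0\ \text{ off }\Omega .
\]
In both models, $\bA$ and $\bB$ depend only on the entries of $\bX$ in $\Omega$, and only their entries in $\Omega$ vary.

\subsection{Optimization Problem}
For $\lambda_2,\widetilde\lambda_2>0$ and $\lambda_1,\widetilde\lambda_1\ge0$, define
\begin{equation}
\ell(\bZ)\defeq D(\bV\Vert\bW\bH)+\lambda_2\norm{\bW}^2+\widetilde\lambda_2\norm{\bH}^2+\lambda_1\norm{\bW}_{1,1}+\widetilde\lambda_1\norm{\bH}_{1,1}.
\end{equation}
\emph{Except in Proposition~\ref{prop:conv} and Theorem~\ref{thm:robust}, our results take $\lambda_1=\widetilde\lambda_1=0$.} We denote by $\ell^\star$ the infimum of~\eqref{eq:intro} over all inner dimensions. Put $\mu\defeq2(\lambda_2\widetilde\lambda_2)^{1/2}$. A change of variables $(\bW,\bH)\mapsto(s\bW,\bH/s)$, with the matching change of weights, commutes with the updates below. We therefore assume that $\lambda_2=\widetilde\lambda_2=\mu/2$.

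\begin{remark}[Almost every data matrix]
This phrase means that we fix the model, the weights $m_{ij}$, the number $\mu$ and the set $\Omega$, and exclude a Lebesgue null set of positive vectors $(v_{ij})_{(i,j)\in\Omega}$. The null set does not depend on $K$ or on the start.
\end{remark}

\begin{remark}[A large inner dimension does not make the problem easy]
In model (F) with unit weights and $\bV=\mathbf C+\mu\mathbf I$, the objective is $\frac12\norm{\mathbf C-\bW\bH}^2+\frac\mu2\norm{\bW-\bH^T}^2$ plus an explicit constant. Hence $\ell^\star$ decides whether $\mathbf C$ is completely positive, which is an NP-hard question~\cite{DG}.
\end{remark}

\section{Algorithms}
\subsection{Multiplicative Updates}
Let $\kappa\defeq2-\zeta_1$, so that $\kappa=1$ in model (F) and $\kappa=1+\alpha$ in model (A). The update rules of~\cite{ZT} are
\begin{align}
\bW^{t+1}&:=\bW^t\odot\left(\frac{\bB(\bX^t)(\bH^t)^T}{\bA(\bX^t)(\bH^t)^T+\mu\bW^t+\lambda_1}\right)^{1/\kappa},\label{eq:W}\\
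\bH^{t+1}&:=\bH^t\odot\left(\frac{(\bW^{t+1})^T\bB(\bX^{t+1/2})}{(\bW^{t+1})^T\bA(\bX^{t+1/2})+\mu\bH^t+\widetilde\lambda_1}\right)^{1/\kappa},\label{eq:H}
\end{align}
where $\bX^t=\bW^t\bH^t$ and $\bX^{t+1/2}=\bW^{t+1}\bH^t$. Zero entries are left at zero. A \emph{start} is any $\bZ^0\ge0$ with $\ell(\bZ^0)<\infty$.

\subsection{Patterns}
\begin{definition}[Patterns]
A \emph{pattern} is a nonempty rectangle $S=I\times J\subseteq[F]\times[N]$. Its \emph{coordinates} are $w_i$ for $i\in I$ and $h_j$ for $j\in J$. A vector $(\bw,\bh)\ge0$ \emph{has pattern} $S$ if $\bw\bh^T$ has support $S$. A start \emph{contains} a family of patterns if each member is the pattern of at least one of its components. A pattern is \emph{admissible} if each of its rows and columns meets $\Omega$ inside the rectangle.
\end{definition}
Supports never grow under \eqref{eq:W} and \eqref{eq:H}. A component with an admissible pattern keeps that pattern at every finite iteration, because the relevant numerators are positive.

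\subsection{Descent and Convergence of the Iterates}
Let $\calE(\bZ)\defeq\sum z\,(\partial\ell/\partial z)^2$, where $z$ runs over the entries of $\bW$ and $\bH$. Along a run, put
\[
\epsilon_t\defeq\ell(\bZ^t)-\lim_{n\to\infty}\ell(\bZ^n),\qquad \Delta_t\defeq\epsilon_t-\epsilon_{t+1}.
\]
The next result follows from the standard {\L}ojasiewicz argument~\cite{AMA}, applied in square-root coordinates. We prove it because the analysis in~\cite{ZT} assumes positive starts and $\lambda_1,\widetilde\lambda_1>0$.

\begin{prop}\label{prop:conv}
Let $\lambda_1,\widetilde\lambda_1\ge0$. From any start, neither half-step increases $\ell$. There is $\theta\in[\frac12,1)$ such that for all large $t$,
\begin{equation}
\Delta_t\ge c\big(\norm{\bZ^{t+1}-\bZ^t}^2+\calE(\bZ^t)\big)\quad\text{and}\quad\epsilon_t^{2\theta}\le C\Delta_t.\label{eq:descent}
\end{equation}
Moreover, $\sum_t\sqrt{\Delta_t}<\infty$, and $\bZ^t$ converges to a point $\bZ^\infty$ with $\calE(\bZ^\infty)=0$.
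\end{prop}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

\section{Convergence Analysis}
\subsection{Preliminaries}
Consider a run with limit $\bZ^\infty$ and product $\bX^\infty$. Put $\bA\defeq\bA(\bX^\infty)$, $\bB\defeq\bB(\bX^\infty)$ and $\bG\defeq\bA-\bB$, and define the quadratic form
\begin{equation}
q(\bw,\bh)\defeq\bw^T\bG\bh+\tfrac\mu2\big(\norm{\bw}^2+\norm{\bh}^2\big).\label{eq:q}
\end{equation}
The gradient of $\ell$ at $\bZ^\infty$ with respect to component $k$ is $\nabla q(\bz_k^\infty)$. Since $\calE(\bZ^\infty)=0$, we have $2q(\bz^\infty_k)=\langle\bz_k^\infty,\nabla q(\bz_k^\infty)\rangle=0$. By the convexity of $D$, every factorization $\bZ$ of every inner dimension therefore satisfies
\begin{equation}
\ell(\bZ)\ge D(\bV\Vert\bX^\infty)+\langle\bG,\bX-\bX^\infty\rangle+\tfrac\mu2\norm{\bZ}^2=\ell(\bZ^\infty)+\sum_kq(\bz_k).\label{eq:cert}
\end{equation}
This is the certificate of~\cite{BMP,HV}. It remains to show that $q\ge0$ on the orthant. We start with a version of a classical fact about copositive matrices~\cite{CHL}.

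\begin{lemma}[Minimal violating patterns]\label{lem:min}
Suppose that $\bz\ge0$ and $q(\bz)<0$. Then the pattern of $\bz$ has a subpattern $S$ such that:
\begin{enumerate}[label=(\alph*)]
\item $S$ is admissible, and $q$ is negative at some vector with pattern $S$;
\item for every nonzero $\bu\ge0$ supported on the coordinates of $S$, the vector $\nabla q(\bu)$ is negative in some coordinate of $S$;
\item $g_{ij}\le\mu$ for all $(i,j)\in S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Among the nonnegative vectors supported within the support of $\bz$ at which $q$ is negative, choose one with minimal support. Both of its blocks are nonzero, so it has a pattern $S$. Let $\bz^*=(\bw^*,\bh^*)$ minimize $q$ on the unit simplex in the coordinates of $S$. Then $q(\bz^*)<0$, and minimality puts $\bz^*$ in the relative interior of the simplex. By the Lagrange condition and Euler's identity, $\nabla q(\bz^*)$ equals $2q(\bz^*)<0$ in every coordinate of $S$.

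In particular, $\bB\bh^*$ and $\bB^T\bw^*$ are positive in those coordinates, which gives (a). Part (b) follows from $\langle\bz^*,\nabla q(\bu)\rangle=\langle\bu,\nabla q(\bz^*)\rangle<0$. The second-order condition in the direction $(\be_i,-\be_j)$ is $\mu-g_{ij}\ge0$, which is (c).
\end{proof}

A component with pattern $S$ cannot converge to a nonzero vector, since the coordinate given by (b) would then grow geometrically. The difficulty is that the component may converge to zero. The next two propositions deal with this case.

\begin{prop}[Error bound for the product]\label{prop:error}
For almost every $\bV$, every run, with any $K$ and from any start, satisfies
\[
\max_{(i,j)\in\Omega}|x^t_{ij}-x^\infty_{ij}|\le C\sqrt{\Delta_t}\quad\text{for all large }t.
\]
Consequently, the matrices used in both halves of iteration $t$ are within $C\sqrt{\Delta_t}$ of $\bA$ and $\bB$.
\end{prop}
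\begin{proof}
See Appendix~\ref{app:error}.
\end{proof}

\begin{prop}[Limiting directions]\label{prop:dir}
Let $\bV$ be as in Proposition~\ref{prop:error}, and let $\bz^t$ be a component whose initial pattern $S$ is admissible. Then $\bz^t/\norm{\bz^t}$ converges to a vector $\bu$, even if $\bz^t\to0$. Moreover, $\nabla q(\bu)\ge0$ in every coordinate of $S$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:dir}.
\end{proof}

\subsection{Main Result}
\begin{theorem}\label{thm:main}
Consider model (F) or (A) with $\lambda_2,\widetilde\lambda_2>0$ and $\lambda_1=\widetilde\lambda_1=0$. For almost every $\bV$, the following statements hold for every $K$ and every start. Here $\bZ^\infty$ is the limit of the MU iterates.
\begin{enumerate}[label=(\alph*)]
\item If the start contains all $(2^F-1)(2^N-1)$ patterns, then $\ell(\bZ^\infty)=\ell^\star$. In particular, $\bZ^\infty$ is a global minimizer of~\eqref{eq:intro}.
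\item In model (A), suppose that $m_{ij}>\alpha\mu$ for all $(i,j)\notin\Omega$. If the start contains all patterns $S\subseteq\Omega$, then $\ell(\bZ^\infty)=\ell^\star$.
\item Let $\calP$ be a family of patterns that is closed under taking subpatterns. If the start contains $\calP$, then $\ell(\bZ^\infty)\le\ell(\bZ)$ for every factorization $\bZ$, of any inner dimension, whose components have patterns in $\calP$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\bV$ be as in Proposition~\ref{prop:error}. The limit exists by Proposition~\ref{prop:conv}. Suppose that $\ell(\bZ)<\ell(\bZ^\infty)$ for some $\bZ$, whose patterns lie in $\calP$ in case (c). By~\eqref{eq:cert}, some component $\bz$ of $\bZ$ has $q(\bz)<0$. Let $S$ be the subpattern given by Lemma~\ref{lem:min}.

The start contains $S$. This is immediate in cases (a) and (c). In case (b), $g_{ij}=m_{ij}/\alpha>\mu$ off $\Omega$, so Lemma~\ref{lem:min}(c) gives $S\subseteq\Omega$.

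Since $S$ is admissible, Proposition~\ref{prop:dir} applies to a component that starts with this pattern. It yields a unit vector $\bu\ge0$, supported on the coordinates of $S$, with $\nabla q(\bu)\ge0$ in all those coordinates. This contradicts Lemma~\ref{lem:min}(b).
\end{proof}

\begin{remark}[Explicit inner dimensions]
Suppose that each initial entry is independently zero with probability $1/2$ and positive otherwise. By a union bound, (a) applies with probability at least $1-\delta$ once $K\ge2^{F+N}\log(2^{F+N}/\delta)$.

For the unweighted KL divergence, the condition in (b) is $\lambda_2\widetilde\lambda_2<1/4$. If each row and column of $\bV$ has at most $d$ nonzero entries, then each entry of $\Omega$ lies in at most $4^{d-1}$ patterns $S\subseteq\Omega$. Hence $4^{d-1}|\Omega|$ components suffice.

In (c), at most $(F+N)^s$ components are needed to compete with all factorizations whose components have at most $s$ nonzero entries. In all three parts, the start may have arbitrary further components.
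\end{remark}

\begin{remark}[Idea of the proof]
Suppose that a component decays like $\tau^{-t}$. After multiplication by $\tau^t$, it follows the MU algorithm for another quadratic form $L_\tau$, up to errors caused by the motion of $\bX^t$. Errors that merely tend to zero could keep its direction moving forever. Proposition~\ref{prop:error} shows that their squares are bounded by the decrease of $\ell$. One Lyapunov function then controls both the factorization and the direction of the vanishing component. No stable-manifold argument is used, so there is no exceptional set of starts.
\end{remark}

\subsection{Positive Starts and $\ell_{1,1}$ Regularization}
Zhao and Tan~\cite{ZT} use positive starts and positive weights $\lambda_1,\widetilde\lambda_1$, which they identify with the small constants that implementations add to the denominators. Theorem~\ref{thm:main} is stable under both changes.

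\begin{theorem}\label{thm:robust}
Let $\bV$ and $\bZ^0$ be as in Theorem~\ref{thm:main}(a) or (b). There are $\delta,C>0$, depending on the problem and on $\bZ^0$, with the following property. For all $\lambda_1,\widetilde\lambda_1\in[0,\delta]$ and every start within distance $\delta$ of $\bZ^0$, the limit of the MU iterates satisfies
\[
\ell(\bZ^\infty)\le\ell^\star+C(\lambda_1+\widetilde\lambda_1)\le\inf\ell+C(\lambda_1+\widetilde\lambda_1).
\]
\end{theorem}

The next result needs neither generic data nor a designed start. In exchange, it does not say how large $K$ must be.

\begin{theorem}\label{thm:dense}
Let $\lambda_1=\widetilde\lambda_1=0$. In model (F), let $\bV$ be any matrix with $\Omega=[F]\times[N]$. In model (A), let $\bV$ be any matrix for which $\Omega$ meets every row and column. Draw the entries of $\bW^0$ and $\bH^0$ independently and uniformly from $(0,K^{-1/2})$. Then the probability that $\ell(\bZ^\infty)=\ell^\star$ tends to one as $K\to\infty$.
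\end{theorem}
Both theorems are proved in Appendix~\ref{app:positive}.

\subsection{Necessity of the Patterns}
One might hope that a component with a larger pattern can stand in for a missing one. In general it cannot.

\begin{theorem}\label{thm:sharp}
Consider the unweighted KL divergence with $\lambda_1=\widetilde\lambda_1=0$. Let $S=I\times J$ with $|I|,|J|\ge2$ and $|I|+|J|\ge5$. There is a set $\Omega\supseteq S$ such that the following holds for all sufficiently small $\mu$. There are a start containing every pattern except $S$ and a nonempty open set of data matrices with support $\Omega$, for which $\bZ^\infty$ is not a global minimizer.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}
Thus any list of patterns that can replace the full list in Theorem~\ref{thm:main}(a), for all $\Omega$ and $\mu$, has at least
\[
(2^F-F-1)(2^N-N-1)-\tbinom F2\tbinom N2=(1-o(1))\,2^{F+N}
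\]
members as $F,N\to\infty$.

\section{Conclusion and Future Work}
For almost all data, a condition on the zeros of the start makes the MU algorithm solve the Tikhonov-regularized problem globally in models (F) and (A). For the KL divergence, this condition is essentially sharp.

We do not know whether Theorem~\ref{thm:main} holds for every data matrix. The null set enters only through Proposition~\ref{prop:error}. It would also be useful to have an explicit inner dimension in Theorem~\ref{thm:dense}, and to treat convex divergences, such as the Hellinger divergence, whose gradients are unbounded on sublevel sets.

\appendices

\section{Proof of Proposition~\ref{prop:conv}}\label{app:conv}
Consider the update of $\bW$. For $w_{ik}>0$, let $\sigma^-_{ik}$ and $\sigma^+_{ik}$ be the numerator and denominator in~\eqref{eq:W}, and let $r_{ik}=w'_{ik}/w_{ik}$, where primes denote updated values. Note that $\sigma^+_{ik}-\sigma^-_{ik}=\partial\ell/\partial w_{ik}$.

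An entry $x_{ij}=0$ does not change. Otherwise, $x'_{ij}/x_{ij}$ is the average of the $r_{ik}$ with weights $w_{ik}h_{kj}/x_{ij}$, and $\varphi_\zeta(x')-\varphi_\zeta(x)=x^\zeta\varphi_\zeta(x'/x)$. Apply Jensen's inequality to $\varphi_{\zeta_2}$ and $-\varphi_{\zeta_1}$, and use $\varphi_1\le\varphi_2$. This gives the majorization of~\cite{YO,ZT},
\[
\ell(\bW',\bH)-\ell(\bW,\bH)\le\sum_{i,k}w_{ik}\big[\sigma^+_{ik}\varphi_2(r_{ik})-\sigma^-_{ik}\varphi_{\zeta_1}(r_{ik})\big].
\]
By Lemma~\ref{t:scalar}, the right side is nonpositive. The same holds for $\bH$, so all half-steps stay in the initial sublevel set.

This set is compact. In model (A), the entries of $\bX$ in $\Omega$ are bounded away from zero on it, because $\zeta_1\le0$. In both models, $\bA(\bX)$, $\bB(\bX)$ and $\nabla\ell$ are therefore bounded and Lipschitz on it. By Lemma~\ref{t:scalar},
\[
\Delta_t\ge c\Big(\norm{\bZ^{t+1}-\bZ^t}^2+\sum_{i,k}w^t_{ik}\,\partial_{w_{ik}}\ell(\bZ^t)^2+\sum_{k,j}h^t_{kj}\,\partial_{h_{kj}}\ell(\bW^{t+1},\bH^t)^2\Big).
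\]
The gradients at $(\bW^{t+1},\bH^t)$ and $\bZ^t$ differ by at most $C\norm{\bZ^{t+1}-\bZ^t}$. This gives the first inequality in~\eqref{eq:descent}.

The function $f(\bY)\defeq\ell(\bY\odot\bY)$ is analytic near its compact sublevel sets, and $\norm{\nabla f(\bY)}^2=4\calE(\bY\odot\bY)$. Lemma~\ref{t:loj} gives $\epsilon_t^{2\theta}\le C\calE(\bZ^t)\le C\Delta_t$ for large $t$. By Lemma~\ref{t:seq}, $\sum_t\sqrt{\Delta_t}<\infty$. The remaining claims now follow from~\eqref{eq:descent}.\hfill$\square$

\section{Proof of Proposition~\ref{prop:error}}\label{app:error}
Here \emph{definable} means definable in the real field with exponentiation, which is o-minimal~\cite{Wilkie}. We use the following standard facts~\cite{vdD}. A definable family of nonempty sets has a definable selection. A definable function on $(0,1)$ is continuous, and either constant or strictly monotone, near $0$. A definable map is $C^1$ on each cell of some finite cell decomposition. A definable set is null or has an interior point.

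The next lemma is in the spirit of the genericity results for linear perturbations in~\cite{DIL}. Differentiating a family of curves with respect to its parameter is a device from the construction of Verdier stratifications~\cite{Loi}.

\begin{lemma}\label{lem:generic}
Let $f_0:O\to\bbR$ and $\Phi:O\to\bbR^m$ be analytic and definable on an open set $O$, and put $f_\nu\defeq f_0-\langle\nu,\Phi\rangle$. For almost every $\nu\in\bbR^m$, every critical point $\bar y$ of $f_\nu$ has a neighborhood on which
\[
\norm{\Phi(y)-\Phi(\bar y)}\le C\norm{\nabla f_\nu(y)}.
\]
\end{lemma}
\begin{proof}
We first prove an auxiliary fact. Let $U\subseteq\bbR^m$ be an open box, and let $u(\nu,s)$ be definable and $C^1$ on $U\times(0,s_0)$. Then, as $s\downarrow0$,
\begin{equation}
u(\nu,s)\to0\ \text{ for all }\nu\quad\Longrightarrow\quad\partial_\nu u(\nu,s)\to0\ \text{ for almost all }\nu.\label{eq:aux}
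\end{equation}
We may take $u$ to be scalar. By monotonicity, each $\partial_{\nu_i}u(\nu,s)$ has a limit in $[-\infty,\infty]$. Suppose that this limit is positive on a set of positive measure. Then for some integer $n$, the definable set $\{\nu:\partial_{\nu_i}u(\nu,s)\ge1/n\text{ for all }s<1/n\}$ has positive measure, so it contains a ball. Integrating along a segment in this ball contradicts $u\to0$. Negative limits are excluded in the same way.

The set of $\nu$ for which the lemma fails is definable. Suppose that it contains an open box $U$. By definable selection, there are critical points $\bar y(\nu)$ and points $y(\nu,s)$, for $0<s<1$, with
\[
\norm{y(\nu,s)-\bar y(\nu)}<s,\qquad\norm{\nabla f_\nu(y(\nu,s))}<s\norm{\delta(\nu,s)},\qquad\delta(\nu,s)\defeq\Phi(y(\nu,s))-\Phi(\bar y(\nu)).
\]
For each $\nu$, the function $s\mapsto\norm{\delta(\nu,s)}$ is positive and tends to zero. It is therefore continuous and strictly increasing near zero, and we may use it as the new parameter. After shrinking $U$ and using cell decomposition, $\bar y$ and $y$ are $C^1$ on $U$ and $U\times(0,s_0)$, respectively. For each $\nu$, they satisfy
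\[
\norm{\delta(\nu,s)}=s,\qquad y(\nu,s)\to\bar y(\nu),\qquad\nabla f_\nu(y(\nu,s))=o(s).
\]
Let $\omega(\nu,s)\defeq f_\nu(y(\nu,s))-f_\nu(\bar y(\nu))$. By Lemma~\ref{t:loj}, $|\omega|\le C\norm{\nabla f_\nu(y)}=o(s)$ for each $\nu$. Apply~\eqref{eq:aux} to $\omega/s$ and to $y-\bar y$. For almost every $\nu$, we obtain $\nabla_\nu\omega=o(s)$ and $\partial_\nu y=O(1)$. Since $\bar y(\nu)$ is critical, the chain rule gives
\[
\nabla_\nu\omega=-\delta+(\partial_\nu y)^T\nabla f_\nu(y).
\]
Thus $\delta=o(s)$, which contradicts $\norm{\delta}=s$.
\end{proof}

Fix $K$ and write $\bZ=\bY\odot\bY$. By~\eqref{eq:D}, $\ell$ equals $f_\nu(\bY)$ up to a constant, with $\Phi(\bY)=(\varphi_{\zeta_1}(x_{ij}))_{(i,j)\in\Omega}$ and with $f_0$ independent of the data. The set $O$ is the whole space in model (F), and is given by $x_{ij}>0$ on $\Omega$ in model (A). The map $(v_{ij})_\Omega\mapsto(\nu_{ij})_\Omega$ is a diffeomorphism. Hence Lemma~\ref{lem:generic} applies outside a null set of data. We take the union of these sets over $K$.

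The points $\bY^t=(\bZ^t)^{1/2}$ converge to a critical point, and $\varphi_{\zeta_1}$ has a Lipschitz inverse on the relevant range. For $(i,j)\in\Omega$ and large $t$, it follows that
\[
|x^t_{ij}-x^\infty_{ij}|\le C\calE(\bZ^t)^{1/2}\le C\sqrt{\Delta_t}.
\]
By~\eqref{eq:descent}, we also have $\norm{\bX^{t+1/2}-\bX^t}\le C\sqrt{\Delta_t}$. The last claim of the proposition follows because $\bA(\cdot)$ and $\bB(\cdot)$ are Lipschitz functions of the entries in $\Omega$ along the run.\hfill$\square$

\section{Proof of Proposition~\ref{prop:dir}}\label{app:dir}
\subsection{A Rescaled Step}
One iteration acts on a component $(\bw,\bh)$ by
\begin{equation}
\bw^+=\bw\odot\Big(\frac{\bB'\bh}{\bA'\bh+\mu\bw}\Big)^{1/\kappa},\qquad
\bh^+=\bh\odot\Big(\frac{\bB''^T\bw^+}{\bA''^T\bw^++\mu\bh}\Big)^{1/\kappa}.\label{eq:step}
\end{equation}
For fixed nonnegative matrices, this map is positively homogeneous. We call it an \emph{$\eta$-step} if $\bA',\bA''$ are within $\eta$ of $\bA$ and $\bB',\bB''$ are within $\eta$ of $\bB$. For $\tau>0$, define
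\begin{equation}
L_\tau(\bw,\bh)\defeq\bw^T(\bA-\tau^\kappa\bB)\bh+\tfrac\mu2\big(\norm{\bw}^2+\tau\norm{\bh}^2\big),\label{eq:L}
\end{equation}
so that $L_1=q$.

\begin{lemma}\label{lem:step}
Fix $\bA,\bB\ge0$ and $\tau>0$. There are $c,C,\eta_0,s_0>0$ and $\theta\in[\frac12,1)$ with the following properties. Let $\bu\ge0$ be a unit vector, and let $\bu^+\ne0$ be its image under an $\eta$-step with $\eta\le\eta_0$. Put
\[
\bu'=\tau\bu^+,\qquad d=\norm{\bu'-\bu},\qquad s=L_\tau(\bu),\qquad s'=L_\tau(\bu')/\norm{\bu'}^2 .
\]
\begin{enumerate}[label=(\alph*)]
\item $\norm{\bu'}\le C$ and $L_\tau(\bu')\le s-c(d^2+|s|^{2\theta})+C\eta^2$.
\item If $|s|\le s_0$, then $s'\le s-c(d^2+|s|^{2\theta})+C\eta^2$.
\item For each sufficiently small $\delta>0$, there are $\eta_\delta,c_\delta>0$ such that $s\le-\delta$ and $\eta\le\eta_\delta$ imply $s'\le-\delta$ and $L_\tau(\bu')\le(1+c_\delta)s$.
\end{enumerate}
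\end{lemma}
\begin{proof}
Write $\bu=(\bw,\bh)$ and $\bu'=(\bw',\bh')$. Multiplying~\eqref{eq:step} by $\tau$ gives
\begin{equation}
\bw'=\bw\odot\Big(\frac{\tau^\kappa\bB'\bh}{\bA'\bh+\mu\bw}\Big)^{1/\kappa},\qquad
\bh'=\bh\odot\Big(\frac{\tau^\kappa\bB''^T\bw'}{\bA''^T\bw'+\mu\tau\bh}\Big)^{1/\kappa}.\label{eq:scaled}
\end{equation}
Let $L'$ and $L''$ be the form~\eqref{eq:L} built from the primed and doubly primed matrices. In~\eqref{eq:scaled}, denominator minus numerator equals $\nabla_\bw L'(\bw,\bh)$ and $\nabla_\bh L''(\bw',\bh)$, respectively.

Each form is separable in the block being updated. Since $\varphi_{\zeta_1}\le\varphi_1\le\varphi_2$, the change due to one coordinate is at most the left side of~\eqref{eq:scalar}. Apply Lemma~\ref{t:scalar}, with $\mu\tau$ in place of $\mu$ for the second block. It gives $\norm{\bu'}\le C$ and
\[
\big[L'(\bw',\bh)-L'(\bu)\big]+\big[L''(\bu')-L''(\bw',\bh)\big]\le-c\Big(d^2+\sum_iw_i\,\partial_{w_i}L'(\bu)^2+\sum_jh_j\,\partial_{h_j}L''(\bw',\bh)^2\Big).
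\]
The left side differs from $L_\tau(\bu')-s$ by at most $C\eta d$. Each partial derivative on the right differs from that of $L_\tau$ at $\bu$ by at most $C(\eta+d)$. By Young's inequality,
\[
L_\tau(\bu')\le s-c(d^2+e)+C\eta^2,\qquad e\defeq\sum_iu_i\,\partial_iL_\tau(\bu)^2 .
\]
For small $|s|$, Lemma~\ref{t:loj} applied to $\by\mapsto L_\tau(\by\odot\by)$ gives $|s|^{2\theta}\le Ce$. For the other values of $s$, the same bound follows from $4s^2=\langle\bu,\nabla L_\tau(\bu)\rangle^2\le Ce$. This proves (a).

Let $\rho=\norm{\bu'}$, so that $|1-\rho^2|\le Cd$. Since $\theta<1$, part (a) gives, for small $|s|$,
\[
\rho^2(s'-s)\le C|s|d-c(d^2+|s|^{2\theta})+C\eta^2\le-\tfrac c2(d^2+|s|^{2\theta})+C\eta^2 .
\]
If $\rho\ge1/2$, divide by $\rho^2\in[1/4,C^2]$. If $\rho<1/2$, then $d\ge1/2$, so the right side is negative for small $\eta_0$, and division by $\rho^2$ only lowers it. This proves (b) after adjusting the constants.

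For (c), take $\delta\le s_0/C^2$ and $C\eta_\delta^2\le c\delta^{2\theta}/2$. Since $s$ is bounded, (a) gives $L_\tau(\bu')\le s-c\delta^{2\theta}/2\le(1+c_\delta)s$. If $s\ge-s_0$, then $s'\le s$ by (b). Otherwise, $s'\le-s_0/C^2$ by (a).
\end{proof}

\subsection{A Component Decays at Most Geometrically}
We show that $\norm{\bz^t}\ge c\bar\tau^{-t}$ for some finite $\bar\tau$. Index the half-steps by $n$, and let $\bA_n,\bB_n$ be the matrices used in half-step $n$. They vary only on $\Omega$, where $\bB_n$ is bounded away from zero. By Proposition~\ref{prop:conv}, there are numbers $\beta_n\ge0$ with
\begin{equation}
|\bA_{n+1}-\bA_n|+|\bB_{n+1}-\bB_n|\le\beta_n\bB_n,\qquad\sum_n\beta_n<\infty.\label{eq:beta}
\end{equation}
Let $(\bw,\bh)$ be the component just before half-step $n$. Call the block about to be updated $\bx_n$ and the other block $\by_n$. Thus $\bx_{n+1}=\by_n$, and $\by_{n+1}$ is the update of $\bx_n$. Put
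\[
\Lambda_n(\tau)\defeq\bw^T(\bA_n-\tau^\kappa\bB_n)\bh+\tfrac\mu2\big(\norm{\bx_n}^2+\tau\norm{\by_n}^2\big).
\]
Let $\widetilde\Lambda_{n+1}$ be $\Lambda_{n+1}$ with the old matrices $\bA_n,\bB_n$. Let $b>0$ be the value of $\bw^T\bB_n\bh$ after half-step $n$.

As in~\eqref{eq:scaled}, replacing $\bx_n$ by $\tau\by_{n+1}$ is a multiplicative step for the form defining $\Lambda_n(\tau)$. The resulting value is $\tau\widetilde\Lambda_{n+1}(\tau)$. Hence
\begin{equation}
\tau\widetilde\Lambda_{n+1}(\tau)\le\Lambda_n(\tau).\label{eq:half}
\end{equation}
Suppose that $\tau\ge1$ and $\Lambda_n(\tau)<0$. Then~\eqref{eq:half} implies $\frac\mu2\tau\norm{\by_{n+1}}^2\le\tau^\kappa b$. When $\kappa=1$, the first bound of Lemma~\ref{t:scalar} gives the stronger inequality $\mu\norm{\by_{n+1}}^2\le b$, regardless of the sign of $\Lambda_n$. In either case, for $\delta\in[0,1]$,
\[
\widetilde\Lambda_{n+1}((1+\delta)\tau)-\widetilde\Lambda_{n+1}(\tau)\le-\kappa\delta\tau^\kappa b+\delta\tfrac\mu2\tau\norm{\by_{n+1}}^2\le-\tfrac12\delta\tau^\kappa b,
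\]
because $\kappa=1$ or $\kappa\ge2$. By~\eqref{eq:beta}, passing to the new matrices adds at most $\beta_n(2\tau)^\kappa b$. For large $n$ we may take $\delta=\delta_n\defeq2^{\kappa+1}\beta_n\le1$, and we obtain
\[
\Lambda_{n+1}((1+\delta_n)\tau)\le\Lambda_n(\tau)/\tau<0 .
\]
Fix a large $n$. Then $\Lambda_n(\tau)\to-\infty$ as $\tau\to\infty$. For $\kappa=1$, this uses the stronger inequality above and the fact that $\bB_n$ is constant. Choose $\tau_n\ge1$ with $\Lambda_n(\tau_n)<0$, and continue with $\tau_{n+1}=(1+\delta_n)\tau_n$. These numbers are bounded by some $\bar\tau$. For large $t$, we conclude that
\[
c\bar\tau^{-2t}\le-\Lambda_{2t}(\tau_{2t})\le C\norm{\bz^t}^2 .
\]

\subsection{Convergence of the Direction}
By Proposition~\ref{prop:error}, iteration $t$ is an $\eta_t$-step with $\eta_t^2\le C\Delta_t$ for large $t$. Fix any $\tau>0$, and put
\[
\bu^t=\tau^t\bz^t,\qquad s_t=L_\tau(\bu^t)/\norm{\bu^t}^2,\qquad d_t=\norm{\bu^{t+1}-\bu^t}/\norm{\bu^t}.
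\]
Increasing $\theta$ if necessary, we use the same exponent in~\eqref{eq:descent} and Lemma~\ref{lem:step}. There are three cases.

\emph{Case 1: $\liminf s_t<0$.} By Lemma~\ref{lem:step}(c), $-L_\tau(\bu^t)$ eventually grows geometrically. So does $\norm{\bu^t}$.

\emph{Case 2: $\liminf s_t>0$.} By Lemma~\ref{lem:step}(a), $L_\tau(\bu^{t+1})\le(1-c)L_\tau(\bu^t)$ for large $t$. Since $\norm{\bu^t}^2\le CL_\tau(\bu^t)$, the sequence $\bu^t$ decays geometrically.

\emph{Case 3: $\liminf s_t=0$.} Let $\xi_t\defeq s_t+C_1\epsilon_t$ with $C_1$ large. If $t$ is large and $|s_t|\le s_0$, then Lemma~\ref{lem:step}(b) and~\eqref{eq:descent} give
\begin{equation}
\xi_t-\xi_{t+1}\ge c(d_t^2+|s_t|^{2\theta})+\Delta_t\ge c'(d_t^2+|\xi_t|^{2\theta}).\label{eq:xi}
\end{equation}
We have $-s_0\le s_t\le\xi_t$ for all large $t$, and $\liminf\xi_t=0$. Choose a large $t$ with $\xi_t\le s_0$. By induction, \eqref{eq:xi} holds from then on, so $\xi_t$ decreases to zero. Lemma~\ref{t:seq} gives $\sum_td_t<\infty$. Since $\norm{\bu^{t+1}}/\norm{\bu^t}\in[1-d_t,1+d_t]$, the norms stay bounded and bounded away from zero. Therefore $\bu^t$ converges to a nonzero vector.

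Now choose $\tau=1/\limsup_t\norm{\bz^t}^{1/t}$. This number is finite by the previous subsection, and $\tau\ge1$ because $\bz^t$ is bounded. Cases 1 and 2 are impossible for this $\tau$. Hence $\bu^t\to\bar\bu=(\bar\bw,\bar\bh)\ne0$.

Suppose that $\nabla L_\tau(\bar\bu)$ is negative in a coordinate of $S$. By~\eqref{eq:scaled}, that coordinate of $\bu^t$ is eventually multiplied by at least $1+c$ in each iteration. It is positive, so it diverges, a contradiction. Thus, in the coordinates of $S$,
\[
\bA\bar\bh+\mu\bar\bw\ge\tau^\kappa\bB\bar\bh\ge\bB\bar\bh,\qquad
\bA^T\bar\bw+\mu\bar\bh\ge\tau^{-1}\big(\bA^T\bar\bw+\mu\tau\bar\bh\big)\ge\tau^{\kappa-1}\bB^T\bar\bw\ge\bB^T\bar\bw .
\]
These inequalities say that $\nabla q(\bar\bu)\ge0$ in those coordinates. Take $\bu=\bar\bu/\norm{\bar\bu}$.\hfill$\square$

\section{Proofs of Theorems~\ref{thm:robust} and~\ref{thm:dense}}\label{app:positive}
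Both proofs use the following continuity property. Wherever $\bX>0$ on $\Omega$, the update of a component is jointly continuous in the component, in $\bX$ and in $\lambda_1,\widetilde\lambda_1\ge0$. Only a coordinate $w=0$ with a vanishing denominator needs checking. There, the bound $w'\le w^{1-1/\kappa}(\sigma^-/\mu)^{1/\kappa}$ of Lemma~\ref{t:scalar} gives continuity in model (A). It also does so in model (F), where $\bA(\bX)$ and $\bB(\bX)$ have the same support, so that the numerator $\sigma^-$ vanishes too.

\subsection{Proof of Theorem~\ref{thm:robust}}
Write $\ell_0$ and $\calE_0$ for the quantities without $\ell_{1,1}$ penalties, and put $\lambda=\lambda_1+\widetilde\lambda_1$. By Lemma~\ref{t:loj}, there is $\varepsilon>0$ such that $(\ell_0-\ell^\star)^{2\theta}\le C\calE_0$ on the compact set $\{\ell_0\le\ell^\star+\varepsilon\}$.

By Theorem~\ref{thm:main}, the unperturbed run has $\ell_0(\bZ^T)<\ell^\star+\varepsilon$ for some $T$. Along this run $\bX>0$ on $\Omega$, because the one-entry patterns in $\Omega$ are admissible. By continuity, for small $\delta$ every perturbed run has $\ell<\ell^\star+\varepsilon$ at time $T$. Its limit therefore lies in the compact set above.

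At this limit $\calE=0$, so $\calE_0\le\lambda^2\norm{\bZ^\infty}_{1,1}\le C\lambda^2$. Hence $\ell(\bZ^\infty)\le\ell^\star+C\lambda^{1/\theta}+C\lambda$. Since $\theta<1$ and $\ell\ge\ell_0\ge\ell^\star$, the theorem follows.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:dense}}
We follow the many-particle strategy of~\cite{CB,Woj}, and we prove the convergence that is a hypothesis there. An \emph{ensemble} is a bounded random vector $\bz=(\bw,\bh)\ge0$, with $\bX=\bbE\,\bw\bh^T$ and $\ell=D(\bV\Vert\bX)+\frac\mu2\bbE\norm{\bz}^2$. It is updated by~\eqref{eq:step}, with the matrices determined by its current product. By homogeneity, a factorization evolves like the ensemble that is uniform on the vectors $\sqrt K\bz_k$. Let $q_\bX$ be the form~\eqref{eq:q} built from the gradient of $D$ at $\bX$, and put
\[
e_\bX(\bz)\defeq\norm{\bz}^{-1}\sum_iz_i\,\partial_iq_\bX(\bz)^2,\qquad e_\bX(0)\defeq0,\qquad\calE^\circ\defeq\bbE\,e_\bX(\bz).
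\]

\emph{Step 1: the products converge.} The majorization in Appendix~\ref{app:conv} holds with expectations in place of sums over $k$. In both half-steps, the numerators and denominators are at most $C\norm{\bz^t}$. The first half-step changes the gradient with respect to $\bh$ by at most
\[
C\norm{\bw^{t+1}-\bw^t}+C\norm{\bz^t}\big(\bbE\norm{\bw^{t+1}-\bw^t}^2\big)^{1/2}.
\]
Lemma~\ref{t:scalar} therefore gives $\Delta_t\ge c(\bbE\norm{\bz^{t+1}-\bz^t}^2+\calE^\circ_t)$. In particular, $\calE_t^\circ\to0$ along every run.

For fixed $\bX$, the map $\bz\mapsto(\bw\bh^T,\norm{\bz}^2,e_\bX(\bz))$ is homogeneous of degree two. By Carath\'eodory's theorem, its expectation is a sum of $FN+3$ of its values. Thus some factorization $\bZ$ with $FN+3$ components has the same product and objective as the ensemble, and
\[
\calE(\bZ)=\sum_k\norm{\bz_k}\,e_\bX(\bz_k)\le C\calE^\circ
\]
on sublevel sets. Apply Lemma~\ref{t:loj} in this fixed dimension. For each value $l$, there are $\varepsilon,C>0$ and $\theta<1$ such that all ensembles with $|\ell-l|\le\varepsilon$ satisfy $|\ell-l|^{2\theta}\le C\calE^\circ$.

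Taking $l$ to be the limiting objective of a run, Lemma~\ref{t:seq} gives $\sum_t\sqrt{\Delta_t}<\infty$, so $\bX^t$ converges. Taking $l=\ell^\star$, we obtain $\varepsilon^\star>0$, independent of $K$, such that every run that reaches $\ell<\ell^\star+\varepsilon^\star$ has $\ell\to\ell^\star$.

\emph{Step 2: the uniform ensemble reaches $\ell^\star$.} Let $\bz^0$ be uniform on $(0,1)^{F+N}$. Define $\bA$, $\bB$ and $q$ from the limit of $\bX^t$, and suppose that $q$ is negative somewhere on the orthant. Regard $\bz^t$ as a continuous, positively homogeneous function of the initial value $\bz^0\ge0$, with the products of the run held fixed.

We claim that there is $\delta>0$ such that, for arbitrarily large $t$, some initial value satisfies $q(\bz^t)<-\delta\norm{\bz^t}^2$. Such initial values form a relatively open cone, which has positive probability. If $\delta$ is small and $t$ is large, Lemma~\ref{lem:step}(c) with $\tau=1$ shows that their orbits tend to infinity. By Fatou's lemma, this contradicts the boundedness of $\bbE\norm{\bz^t}^2$.

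In model (A), $\kappa>1$. Each map $w\mapsto w(\sigma/(a+\mu w))^{1/\kappa}$ with $\sigma>0$ and $a\ge0$ then takes $(0,\infty)$ onto itself. So every iteration maps the open orthant onto itself, and the claim follows.

In model (F), take $S=I\times J$ from Lemma~\ref{lem:min}. Consider the product of the unit simplices on $I$ and on $J$. For $T\ge1$, send each point of this polytope to its $T$-th iterate, with each block normalized to sum to one. All patterns are admissible, so this map is continuous and sends each face into itself. On the boundary it is homotopic to the identity, so it is onto. Hence, after scaling, some orbit has $\bz^T=(\mathbf 1_I,\rho_T\mathbf 1_J)$.

The bound $\mu\bh^T\le\bB^{\top}\mathbf 1_I$, where $\top$ denotes transposition, gives $\rho_T\le C$. The bound $\mu\mathbf 1_I\le\bB\bh^{T-1}$ shows that some entry of $\bh^{T-1}$ is at least $c$, and then~\eqref{eq:step} gives $\rho_T\ge c'$. Let $\rho>0$ be a limit point of $\rho_T$.

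Start from $(\mathbf 1_I,\rho\mathbf 1_J)$ and iterate~\eqref{eq:step} with the constant matrices $\bA,\bB$. Appendix~\ref{app:dir} applies to this orbit with $\beta_n=\eta_t=\epsilon_t=0$. If $q$ were nonnegative along it, then Case 2 or 3 would hold for $\tau=1$, so the orbit would be bounded. The end of that appendix would then contradict Lemma~\ref{lem:min}(b). So $q(\bz)<-\delta\norm{\bz}^2$ after some number $n$ of steps, for some $\delta>0$. The denominators are positive in the coordinates of $S$, so these $n$ steps depend continuously on $\rho$ and on the matrices. The claim thus holds at time $T+n$ for arbitrarily large $T$.

We conclude that $q\ge0$ on the orthant. Let $\ell_t$ be the objective of the ensemble at time $t$. As in~\eqref{eq:cert}, every factorization satisfies
\[
\ell(\bZ)\ge\ell_t+\sum_kq_{\bX^t}(\bz_k)-\bbE\,q_{\bX^t}(\bz^t).
\]
By Euler's identity and the Cauchy-Schwarz inequality, the last term is at most $C(\calE_t^\circ)^{1/2}$ in absolute value. Letting $t\to\infty$ gives $\ell_t\to\ell^\star$.

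\emph{Step 3: finite $K$.} Fix $T$ with $\ell_T<\ell^\star+\varepsilon^\star$. The vectors $\sqrt K\bz_k^0$ are independent and uniform on the unit cube. After a given number of half-steps, each is a continuous function of its initial value in the closed cube and of the earlier products. By induction, uniform continuity and the law of large numbers, the products and objectives up to time $T$ converge in probability to those of Step 2. With probability tending to one, the finite run therefore has $\ell(\bZ^T)<\ell^\star+\varepsilon^\star$. Step 1 and Proposition~\ref{prop:conv} complete the proof.\hfill$\square$

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
\emph{Step 1: the data.} Here $\kappa=2$ and $\bA$ is the all-ones matrix. Take $\mu<1$. Fix $(i_0,j_0)\in S$, and let $\Omega$ be the union of $S$, the whole row $i_0$ and the whole column $j_0$. The largest proper subpatterns of $S$ have $m=|I||J|-\min(|I|,|J|)$ entries, and our assumption gives $m>\max(|I|,|J|)$.

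Let $\bR\ge0$ have support $\Omega$ and equal $m^{-1/2}$ on $S$. If $I\ne[F]$, choose the other entries of column $j_0$ so that this column has norm one. If $J\ne[N]$, do the same for row $i_0$. On each such row or column, and on each largest proper subpattern of $S$, the matrix $\bR$ has rank one and norm one. Let $\bar\bZ$ consist of the corresponding pairs of nonnegative unit singular vectors. Its product $\bar\bX$ has support $\Omega$.

Put $\bB=1+\mu\bR$ on $\Omega$ and $\bB=0$ elsewhere, and let $\bar\bV=\bB\odot\bar\bX$. The gradient $\bG$ of $D(\bar\bV\Vert\cdot)$ at $\bar\bX$ equals $-\mu\bR$ on $\Omega$ and $1$ elsewhere. The associated form $q$ vanishes at each component of $\bar\bZ$. So the objective $\bar\ell$ for the data $\bar\bV$ satisfies
\begin{equation}
\bar\ell(\bZ)=\bar\ell(\bar\bZ)+\sum_{(i,j)\in\Omega}\bar v_{ij}\Big(\frac{x_{ij}}{\bar x_{ij}}-1-\log\frac{x_{ij}}{\bar x_{ij}}\Big)+\sum_kq(\bz_k).\label{eq:breg}
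\end{equation}
On $S$, the spectral norm of $\bR$ exceeds one, so $q$ takes negative values there. By~\eqref{eq:breg}, appending one small component to $\bar\bZ$ lowers $\bar\ell$ by some $\varepsilon_0>0$.

Every other pattern inside $\Omega$ is a proper subpattern of $S$, or lies in row $i_0$ or column $j_0$. On such a pattern $\bR$ has norm at most one, so $q\ge0$. The proof of Lemma~\ref{lem:min} applies to this $q$, and $g_{ij}=1>\mu$ off $\Omega$. Hence $q(\bz)\ge0$ whenever the support of $\bw\bh^T$ does not contain $S$.

\emph{Step 2: trapping the larger patterns.} Let $S'=I'\times J'\supsetneq S$. Suppose first that there is $i_1\in I'\setminus I$. For $i\in I'$, put
\[
\bar w_i=\big(\tau^2(1+\mu r_{ij_0})-1\big)/\mu .
\]
We have $\norm{\bar\bw}^2\le1$ at $\tau=1$ and $\norm{\bar\bw}^2\ge4$ at $\tau=1+\mu$. Choose $\tau\in[1,1+\mu]$ with $\norm{\bar\bw}^2=\tau$. In the coordinates of $S'$,
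\begin{equation}
L_\tau(\bw,\bh)=\tfrac\mu2\norm{\bw-h_{j_0}\bar\bw}^2+\sum_{j\ne j_0}h_j\Big(\sum_iw_i(1-\tau^2b_{ij})+\tfrac{\mu\tau}2h_j\Big).\label{eq:trap}
\end{equation}
For $j\ne j_0$, we have $b_{i_1j}=0$ and $\tau^2b_{ij}\le1+7\mu$. For small $\mu$, it follows that
\begin{equation}
\sum_i\bar w_ig_{ij}\ge\sum_i\bar w_i(1-\tau^2b_{ij})\ge r_{i_1j_0}-7\mu\sqrt{2F}>0 .\label{eq:block}
\end{equation}
Let $\bar\bu$ be the unit vector along $(\bar\bw,\be_{j_0})$. Work among the nonnegative unit vectors supported on the coordinates of $S'$. By \eqref{eq:trap} and \eqref{eq:block}, $\bar\bu$ has a compact neighborhood $U$ on which $L_\tau$ is positive except at $\bar\bu$, where it vanishes. The sets $U_\delta=\{\bu\in U:L_\tau(\bu)\le\delta\}$ are neighborhoods of $\bar\bu$ that shrink to it as $\delta\downarrow0$.

For $\eta=0$, the map~\eqref{eq:scaled} fixes $\bar\bu$. By continuity, every normalized $\eta$-step sends $U_\delta$ into $U$ when $\delta$ and $\eta$ are small. By Lemma~\ref{lem:step}(b), it sends $U_\delta$ into itself once $\eta$ is small enough relative to $\delta$. Furthermore, \eqref{eq:block} gives
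\[
q(\bw,\bh)\ge q(\bw,h_{j_0}\be_{j_0})\ge0
\]
whenever the direction of $\bw$ is close to that of $\bar\bw$. So $q\ge0$ on $U_\delta$, and also after the first half of an $\eta$-step from $U_\delta$.

If $I'=I$, then $J'\ne J$. Define $\bar\bh$ from row $i_0$ by the same formula, and choose $\tau$ with $\norm{\bar\bh}^2=\tau$. On that row, $L_\tau=\frac{\mu\tau}2\norm{\bh-w_{i_0}\bar\bh/\tau}^2$. The same argument applies with $\bar\bu$ along $(\tau\be_{i_0},\bar\bh)$. Fix one $\eta>0$ that works for all $S'$.

\emph{Step 3: the run.} Start from $\bar\bZ$ together with one small component for each pattern other than $S$. For each $S'\supsetneq S$, choose the direction of this component in the corresponding $U_\delta$. Let $\bV$ have support $\Omega$ and be close to $\bar\bV$.

All these runs stay in one compact set on which $\bX$ is bounded away from zero on $\Omega$. On this set, $\ell\to\bar\ell$ uniformly as $\bV\to\bar\bV$. Given $\varepsilon\in(0,\varepsilon_0/3)$, we can therefore arrange that $|\ell-\bar\ell|\le\varepsilon$ and $\bar\ell\le\bar\ell(\bar\bZ)+\varepsilon$ at all half-steps.

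At any half-step at which all components have $q\ge0$, \eqref{eq:breg} forces $\bX$ to be close to $\bar\bX$ on $\Omega$. If $\varepsilon$ and $\norm{\bV-\bar\bV}$ are small enough, the next matrix $\bB(\bX)$ is thus within $\eta$ of $\bB$. By Steps 1 and 2 and induction over the half-steps, the directions stay in their sets $U_\delta$ at integer times, and all components have $q\ge0$ forever.

By~\eqref{eq:breg}, $\ell(\bZ^\infty)\ge\bar\ell(\bar\bZ)-\varepsilon$. For $\bV$ close to $\bar\bV$, the competitor from Step 1 has $\ell\le\bar\ell(\bar\bZ)-\varepsilon_0+\varepsilon$, and it uses no more components than the run. Hence $\bZ^\infty$ is not a global minimizer.\hfill$\square$

\section{Technical Lemmas}\label{app:tech}
\begin{tlemma}[One coordinate]\label{t:scalar}
Let $w>0$, $\sigma^+\ge\mu w$ and $\sigma^-\ge0$. Put $r=(\sigma^-/\sigma^+)^{1/\kappa}$ and $w'=rw$. Then $w'\le w^{1-1/\kappa}(\sigma^-/\mu)^{1/\kappa}$, and
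\begin{equation}
w\big[\sigma^+\varphi_2(r)-\sigma^-\varphi_{\zeta_1}(r)\big]\le-c\Big((w'-w)^2+\frac{w(\sigma^+-\sigma^-)^2}{\sigma^++\sigma^-}\Big),\label{eq:scalar}
\end{equation}
where $c$ depends only on $\mu$ and $\kappa$. The term $\sigma^-\varphi_{\zeta_1}$ is read as zero if $\sigma^-=0$.
\end{tlemma}
\begin{proof}
The first bound follows from $\sigma^+\ge\mu w$. The function $\psi=\sigma^+\varphi_2-\sigma^-\varphi_{\zeta_1}$ satisfies $\psi(1)=0$, $\psi'(r)=0$ and $\psi''\ge\sigma^+$. So $r$ minimizes $\psi$, and
\[
w\psi(r)\le-\tfrac12w\sigma^+(r-1)^2\le-\tfrac\mu2(w'-w)^2 .
\]
On $[\frac12,\frac32]$ we have $\psi''\le M\defeq C(\sigma^++\sigma^-)$, with $C\ge2$ depending only on $\kappa$. Since $\psi'(1)=\sigma^+-\sigma^-$, the point $1-\psi'(1)/M$ lies in this interval. Evaluating $\psi$ there gives $\psi(r)\le-\psi'(1)^2/(2M)$. Averaging the two bounds on $w\psi(r)$ proves~\eqref{eq:scalar}.
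\end{proof}

\begin{tlemma}[{\L}ojasiewicz inequality]\label{t:loj}
Let $f$ be real analytic near a compact set, and let $l\in\bbR$. There are $\varepsilon,C>0$ and $\theta\in[\frac12,1)$ such that $|f-l|^\theta\le C\norm{\nabla f}$ at all points of the set where $|f-l|\le\varepsilon$.
\end{tlemma}
\begin{proof}
Near each point of the compact level set $\{f=l\}$, this is the classical gradient inequality; see~\cite{AMA}. Take a finite subcover and the largest exponent. For small $\varepsilon$, the subcover contains all points of the set with $|f-l|\le\varepsilon$.
\end{proof}

\begin{tlemma}[Finite length]\label{t:seq}
Suppose that $\xi_t\ge0$ and $\xi_t^{2\theta}\le C(\xi_t-\xi_{t+1})$ for all $t\ge t_0$, where $0<\theta<1$. Then $\sum_{t\ge t_0}\sqrt{\xi_t-\xi_{t+1}}<\infty$.
\end{tlemma}
\begin{proof}
If $\xi_t>0$, the concavity of $\xi\mapsto\xi^{1-\theta}$ gives
\[
\sqrt{\xi_t-\xi_{t+1}}\le\sqrt C\,\xi_t^{-\theta}(\xi_t-\xi_{t+1})\le\frac{\sqrt C}{1-\theta}\big(\xi_t^{1-\theta}-\xi_{t+1}^{1-\theta}\big),
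\]
and the right side telescopes. If $\xi_t=0$, all later terms vanish.
\end{proof}

\end{document}
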